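# Limits of a preconditioned Jacobi-type method for multi-linear systems with symmetric $\mathcal M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi-Kalyani and Beik [J. Mahani Math. Res. Cent. 10 (2021) 21–31] added a subdiagonal to the first-column preconditioner of a Jacobi-type method for multi-linear systems. Their theory covers parameters in $[0,1]$, while their experiments favour larger values. We study both regimes for symmetric strong $\mathcal M$-tensors of order $m\ge3$ and positive right-hand sides. For parameters in $[0,1]$, the spectral radius of the iteration tensor is at least the unpreconditioned one raised to the power $m/(m-1)$, and equality can occur. We then ask how large the parameters may be if local convergence is to hold for all such systems. For the first-column preconditioner the threshold is exactly $m$. Once the subdiagonal is added, it is asymptotic to $m\sqrt{2/(\mathrm e\log m)}$ as $m\to\infty$, and adding further entries does not change this asymptotic value. Examples show that symmetry is needed and that the convergence need not be global.

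*Keywords:* Iterative method, multi-linear system, symmetric strong $\mathcal M$-tensor, preconditioning, local convergence.

*2020 MSC:* 15A69, 65F10, 65H10.

## 1. Introduction

This paper concerns the multi-linear system

$$\mathcal Ax^{m-1}=b,\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$

where $\mathcal A$ is a strong $\mathcal M$-tensor of order $m$ and dimension $n$, and $b>0$. Such a system has exactly one positive solution [4]. Unless stated otherwise, $m\ge3$ and $\mathcal A$ is *symmetric*, that is, its entries are invariant under all permutations of the indices.

We write $\mathcal I_m$ for the unit tensor and $x^{[m-1]}=(x_i^{m-1})$. A matrix multiplies a tensor along the first index. After a symmetric diagonal scaling we have $a_{i\dots i}=1$, so that $\mathcal A=\mathcal I_m-\mathcal B$, where $\mathcal B\ge0$ has zero diagonal. Up to a rescaling of the unknowns, this gives the same iterates as the row normalization in [14].

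The rest of this section collects definitions and known facts. Section 2 reviews the earlier results and formulates the problem. Section 3 contains the lower bound, the convergence theorems and the matching construction. Explicit examples follow in Section 4, and Section 5 concludes.

**Definition 1.1.** The majorization matrix $M(\mathcal A)$ has entries $a_{ij\dots j}$. We put $K=M(\mathcal B)$.

**Definition 1.2.** A number $\lambda\in\mathbb C$ is an eigenvalue of a tensor $\mathcal T$ if $\mathcal Tz^{m-1}=\lambda z^{[m-1]}$ for some $z\ne0$. The largest modulus of an eigenvalue is $\rho(\mathcal T)$. A strong $\mathcal M$-tensor is a tensor $s\mathcal I_m-\mathcal T$ with $\mathcal T\ge0$ and $s>\rho(\mathcal T)$.

The next two lemmas do not require symmetry.

**Lemma 1.3.** [3] *A tensor $\mathcal A$ with nonpositive off-diagonal entries is a strong $\mathcal M$-tensor if and only if $\mathcal Ay^{m-1}>0$ for some $y>0$.*

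**Lemma 1.4.** [16] *Let $\mathcal T\ge0$. Then $\rho(\mathcal T)$ is an eigenvalue with a nonnegative eigenvector, and every positive eigenvector belongs to $\rho(\mathcal T)$. If $\mathcal Tz^{m-1}\ge tz^{[m-1]}$ for some nonzero $z\ge0$, then $\rho(\mathcal T)\ge t$.*

## 2. Preconditioners and parameter ranges

For parameters $\alpha_{ij}\ge0$, let

$$R=(\alpha_{ij}K_{ij}),\qquad P=I+R,\qquad \Delta=\operatorname{diag}M(P\mathcal A)=I-\operatorname{diag}(RK).$$

The Jacobi-type method for $P\mathcal Ax^{m-1}=Pb$ reads

$$x_{k+1}^{[m-1]}=x_k^{[m-1]}+\Delta^{-1}P\,(b-\mathcal Ax_k^{m-1}),\tag{2}$$

and its iteration tensor is $\mathcal I_m-\Delta^{-1}P\mathcal A$.

Zhang et al. [17] used the preconditioner $P_{(c,1)}$, in which only the $\alpha_{i1}$ may be nonzero. For matrices it goes back to Milaszewicz [13]. Najafi-Kalyani and Beik [14] introduced $\tilde P$, which also allows the $\alpha_{i,i-1}$. For parameters in $[0,1]$ they proved convergence and showed, under an irreducibility assumption, that adding the subdiagonal does not increase the spectral radius of the iteration tensor. Other patterns are treated in [1, 2].

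The best runs in [14] use parameters between $2$ and $6$, which that theory does not cover. For matrices, parameters above one were studied in [7, 10], with ranges that depend on the matrix. We know of no earlier result giving an interval larger than $[0,1]$ that is valid for all symmetric strong $\mathcal M$-tensors of a given order.

When a parameter exceeds one, the iteration tensor can have negative entries. We then measure convergence by the Jacobian, as in [6, 11].

**Definition 2.1.** The *local factor* $\varrho$ is the spectral radius of the Jacobian of the iteration map (2) at the positive solution of (1).

If $\varrho<1$, the method converges locally and at least linearly. If $\varrho>1$, the solution is an unstable fixed point.

**Definition 2.2.** Fix $m$ and a pattern for $P$. A number $a$ is *safe* if $\Delta$ has positive diagonal and $\varrho<1$ for every $n$, every symmetric strong $\mathcal M$-tensor of order $m$, every $b>0$, and all parameters in $[0,a]$ on the pattern. The suprema of the safe numbers for $P_{(c,1)}$, for $\tilde P$ and for the unrestricted pattern are denoted by $a_c(m)$, $\tilde a(m)$ and $a_{\rm all}(m)$.

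Clearly $a_{\rm all}(m)\le\tilde a(m)\le a_c(m)$. We shall prove that $a_{\rm all}(m)>1$ for every $m\ge3$ and that

$$a_c(m)=m,\qquad \tilde a(m)\sim a_{\rm all}(m)\sim m\sqrt{\frac{2}{\mathrm e\log m}}\quad(m\to\infty).\tag{3}$$

## 3. Convergence and comparison analyses

We first bound the gain available from parameters in $[0,1]$. The following theorem applies to (2) with $C=\Delta^{-1}P$. It also covers any weak regular splitting of $P\mathcal A$ with $P\ge0$, including those of Gauss–Seidel type. It is a tensor counterpart of the inequality $\rho_{GS}\ge\rho_J^2$ for Stieltjes matrices [15]. The averaging step is in the spirit of the entropy formula in [5].

**Theorem 3.1.** *Let $\mathcal A=\mathcal I_m-\mathcal B$ be a symmetric strong $\mathcal M$-tensor with unit diagonal and $m\ge3$. If $C\ge0$ is a matrix and $\mathcal T=\mathcal I_m-C\mathcal A\ge0$, then*
$$\rho(\mathcal T)\ge\rho(\mathcal B)^{m/(m-1)}.$$

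*Proof.* We may assume that $r=\rho(\mathcal B)\in(0,1)$. Put $t=r^{m/(m-1)}$ and $\mathcal B_t=\mathcal B-(1-t)K\mathcal I_m\ge0$. Let $u\ge0$ be an eigenvector of $\mathcal B$ for $r$ with $\sum u_i^m=1$.

The numbers $\mathcal B_{i_1\dots i_m}u_{i_1}\cdots u_{i_m}/r$ form a permutation-invariant probability distribution on the nonconstant index tuples. The $m$ events "all indices except the $k$th coincide" are disjoint, because $m\ge3$. Hence $\Omega=\{i_2=\dots=i_m\}$ has probability at most $1/m$.

For $s>\rho(\mathcal B_t)$, Lemma 1.3 gives $y>0$ with $\mathcal B_ty^{m-1}<sy^{[m-1]}$. Multiply row $i$ by $u_i^m/y_i^{m-1}$ and sum. With $v_i=y_i/u_i$ on the support of $u$, Jensen's inequality and symmetry give

$$s\ge r\,\mathbb E\Big[t^{\mathbf 1_\Omega}\,\frac{v_{i_2}\cdots v_{i_m}}{v_{i_1}^{m-1}}\Big]\ge r\,t^{\Pr(\Omega)}\ge rt^{1/m}=t.$$

So $\rho(\mathcal B_t)\ge t$. A corresponding eigenvector $z\ge0$ satisfies $\mathcal Az^{m-1}\le(1-t)(I-K)z^{[m-1]}$. Since $C\geq0$ and $I-C(I-K)=M(\mathcal T)\ge0$, we get $\mathcal Tz^{m-1}\ge tz^{[m-1]}$. Lemma 1.4 completes the proof. ∎

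Thus the rate $-\log\rho$ improves by a factor of at most $m/(m-1)\le3/2$. Example 4.1 shows that the bound is attained.

To treat larger parameters, let $x$ be the positive solution of (1) and define

$$\mu_i=x_i^m,\qquad \nu_{i_1\dots i_m}=\mathcal B_{i_1\dots i_m}x_{i_1}\cdots x_{i_m},\qquad w_{ij}=\nu_{ij\dots j},\qquad W_{ij}=\sum_{i_3,\dots,i_m}\nu_{iji_3\dots i_m}.$$

Put $D=\operatorname{diag}(\mu_i)$, $H=D-W$ and $\hat R=(\alpha_{ij}w_{ij}/\mu_i)$. The diagonal entries of $\Delta$ are written $\Delta_j$.

**Lemma 3.2.** *Let all parameters lie in $[0,a]$, where $a\le m$.*

(a) *The matrix $W$ is symmetric, and $\sum_jH_{ij}=x_ib_i>0$. Moreover, $W_{ij}\ge w_{ij}+w_{ji}$ for $i\ne j$, $W_{jj}\ge(m-2)\sum_iw_{ij}$, and*
$$\mu_j':=\mu_j-(m-1)\sum_iw_{ij}-\sum_iw_{ji}>0.$$

(b) *For every nonzero $v\in\mathbb C^n$,*
$$0<v^*Hv\le\sum_{i,j}w_{ij}|v_i-v_j|^2+\frac m{m-1}\sum_j\mu_j'|v_j|^2.$$

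(c) *We have $\mu_j(1-\Delta_j)=\sum_i\delta_{ij}w_{ij}$, where $\delta_{ij}=\alpha_{ji}w_{ji}/\mu_i\le a/(m-1)$. Also $0<\Delta_j\le1$, and $\varrho=\rho(T)$ for*
$$T=I-\Delta^{-1}(I+\hat R)D^{-1}H.$$

*Proof.* The row sums of $H$ come from (1). The $m$ permutations of $(i,j,\dots,j)$ contribute $w_{ij}$ to each of $W_{ij}$ and $W_{ji}$, and $(m-2)w_{ij}$ to $W_{jj}$. Different pairs $(i,j)$ give different tuples. This proves (a), and $H$ is positive definite by diagonal dominance.

Let $W'$ be the contribution to $W$ of all other tuples. Its row sums are less than $\mu_j'$, and
$$v^*Hv=\sum w_{ij}|v_i-v_j|^2+\sum\mu_j'|v_j|^2-v^*W'v.$$
Summing $\nu_{i_1\dots i_m}|v_{i_1}+\dots+v_{i_m}|^2\ge0$ over those tuples gives $(m-1)v^*W'v\ge-\sum\mu_j'|v_j|^2$. This proves (b).

The identity in (c) follows from $K_{ij}K_{ji}=w_{ij}w_{ji}/(\mu_i\mu_j)$. Together with (a), it gives $1-\Delta_j\le a/(m-1)^2<1$. Differentiating (2) with respect to $x^{[m-1]}$ and conjugating by $\operatorname{diag}(x^{[m-1]})$ yields $T$. ∎

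The next two proofs refine the classical Householder–John energy argument [9]. Both use the fact that $\operatorname{Re}\frac1{1-\lambda}\le\frac12$ when $|\lambda|\ge1$ and $\lambda\ne1$.

**Theorem 3.3.** *Let $\mathcal A$ be a symmetric strong $\mathcal M$-tensor with $m\ge3$, and let $b>0$. For $P_{(c,1)}$ with parameters in $[0,m]$, we have $\varrho<1$.*

*Proof.* Suppose that $T$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Here $\hat R^2=0$ and $\Delta_1=1$, and $\lambda\ne1$ because $I-T$ is nonsingular. Put $\alpha_i=\alpha_{i1}$, $u_i=\alpha_iw_{i1}$ and $S=D\Delta-H/(1-\lambda)$. The eigenvalue equation says that $S-ue_1^T$ is singular. Since $S^T=S$, there is $y\ne0$ with
$$Sy=(u^Ty)e_1.$$

Let $Y=\max|y_i|$, and for $i\ge2$ let $\xi_i=w_{1i}(\alpha_iw_{i1}/\mu_1-m+2)$. Row $i\ge2$ of this equation is
$$(H_{ii}-\mu_i\Delta_i+\lambda\mu_i\Delta_i)\,y_i=\sum_{j\ne i}W_{ij}y_j.$$
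By Lemma 3.2, $H_{ii}-\mu_i\Delta_i\le\xi_i$. So the coefficient of $y_i$ has modulus at least $H_{ii}-2\max(\xi_i,0)$. Since $\sum_{j\ne i}W_{ij}<H_{ii}$, it follows that

$$\big(W_{i1}-2\max(\xi_i,0)\big)Y<W_{i1}|y_1|\qquad\text{if }i\ge2\text{ and }|y_i|=Y.\tag{4}$$

Next, $\operatorname{Re}(\bar y_1u^Ty)=\operatorname{Re}y^*Sy\ge y^*D\Delta y-\frac12y^*Hy$. Lemma 3.2(b) gives
$$y^*Dy-\tfrac12y^*Hy>\sum w_{ij}\big(\tfrac12|y_i+y_j|^2+(m-2)|y_j|^2\big).$$
Keeping only the pairs that contain the index $1$, we obtain

$$\sum_{i\ge2}(w_{i1}\varphi_i+\psi_i)<0,\tag{5}$$

where
$$\varphi_i=\tfrac12|y_i+y_1|^2+(m-2)|y_1|^2-\alpha_i\operatorname{Re}\bar y_1y_i,\qquad \psi_i=\tfrac12w_{1i}|y_i+y_1|^2-\xi_i|y_i|^2.$$
If $y_1=1$, then $\varphi_i\ge(m-2)(1-Y)$. This is clear when $\operatorname{Re}y_i\le0$, and otherwise follows from $\frac12|y_i+1|^2\ge2\operatorname{Re}y_i$.

*Case 1: all $\xi_i\le0$.* By (4), $Y=|y_1|$, and we may take $y_1=1$. Then every term of (5) is nonnegative, a contradiction.

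*Case 2: some $\xi_k>0$.* Put $\Sigma=\sum_iw_{i1}$. Then
$$\alpha_kw_{k1}>(m-2)\mu_1>(m-2)\big((m-1)\Sigma+w_{1k}\big).$$
This forces $m=3$, $\alpha_k>2$, $w_{k1}>w_{1k}$ and $w_{k1}>2\Sigma/3$. In particular, $k$ is unique. Moreover,
$$2\xi_k\le w_{1k}(3w_{k1}/\Sigma-2)\le w_{1k}w_{k1}/\Sigma\le w_{1k},$$
so $W_{k1}-2\xi_k\ge w_{k1}$. By (4), the maximum $Y$ is attained at $1$ or at $k$, and $y_1\ne0$. Taking $y_1=1$, we get $Y-1\le2\xi_k/w_{k1}\le w_{1k}/\Sigma$.

Hence the sum of $w_{i1}\varphi_i$ over any set of indices is at least $-w_{1k}$. Also, $\psi_i\ge0$ for $i\ne k$, and $\psi_k\ge w_{1k}(\frac12+\operatorname{Re}y_k)$. If $\operatorname{Re}y_k\ge\frac12$, this contradicts (5). Otherwise,
$$\varphi_k\ge\tfrac32-(\alpha_k-1)\operatorname{Re}y_k\ge\tfrac12-\operatorname{Re}y_k>0.$$
Then $w_{k1}\varphi_k+\psi_k\ge w_{1k}$, which again contradicts (5). ∎

We now turn to arbitrary patterns.

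**Lemma 3.4.** *Let all parameters lie in $[0,m-1]$, and suppose that $\varrho\ge1$. Then there are $\lambda\ne1$ with $|\lambda|\ge1$ and vectors $v\ne0$ and $g$ such that*
$$Hv=(1-\lambda)Dg,\qquad g+\hat Rg=\Delta v.$$
*For every $y\in\mathbb C^n$ they satisfy*
$$\sum_i\mu_iy_i(v_i-g_i)=\sum_{i,j}w_{ij}(\alpha_{ij}y_ig_j+\delta_{ij}y_jv_j).\tag{6}$$

*Proof.* By Lemma 3.2(a), the column sums of $D\hat RD^{-1}$ are less than one, so $I+\hat R$ is invertible. Take an eigenpair $(\lambda,v)$ of $T$ with $|\lambda|\ge1$, and put $g=(I+\hat R)^{-1}\Delta v$. Since $Hv\ne0$, we have $\lambda\ne1$. Identity (6) follows from $v-g=\hat Rg+(I-\Delta)v$ and Lemma 3.2(c). ∎

**Theorem 3.5.** *For the unrestricted pattern, $3/2$ is safe when $m=3$, and $\sqrt m$ is safe when $m\ge4$.*

*Proof.* Suppose that $\varrho\ge1$, and take $\lambda,v,g$ from Lemma 3.4. Then $2\operatorname{Re}v^*Dg\le v^*Hv$. Put $d=v-g$ and
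$$\Phi_i=2\operatorname{Re}\bar v_ig_i+4|d_i|^2\ge\tfrac74|v_i|^2.$$
We use (6) with $y=\bar d$, Lemma 3.2(b), and $\frac74>\frac m{m-1}$. They give $2\operatorname{Re}v^*Dg-v^*Hv>\sum w_{ij}F_{ij}$, where
$$F_{ij}=\Phi_i+(m-1)\Phi_j-|v_i-v_j|^2-4\alpha\operatorname{Re}\bar d_ig_j-4\delta\operatorname{Re}\bar d_jv_j,$$
with $\alpha=\alpha_{ij}$ and $\delta=\delta_{ij}$. It suffices to show that $F_{ij}\ge0$. Completing squares,
$$3F_{ij}=3|g_i+v_j|^2+|3d_i+v_j-2\alpha g_j|^2+\big(c_1|g_j|^2+2c_2\operatorname{Re}\bar g_jd_j+c_3|d_j|^2\big),$$
where
$$c_1=6m-12-(2\alpha-1)^2,\qquad c_2=3m-10+2\alpha-6\delta,\qquad c_3=12m-19-12\delta.$$

For $m\ge4$ we have $\alpha\le\sqrt m$ and $\delta\le2/3$. Thus $c_1\ge2m-5$, $|c_2|\le2(2m-5)$ and $c_3\ge4(2m-5)$, so the last bracket is nonnegative.

For $m=3$, the bracket is concave in $(\alpha,\delta)\in[0,\frac32]\times[0,\frac34]$. At the four corners, $(c_1,c_2,c_3)$ equals $(5,-1,17)$, $(5,-\frac{11}2,8)$, $(2,2,17)$ and $(2,-\frac52,8)$. Each gives a positive definite form. ∎

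To reach the true order of growth, we work in a weighted $\ell^p$ space with $p$ close to one. The sector estimate below is due to Liskevich and Perelmuter [12], and we include its short proof.

**Theorem 3.6.** *Let $0<\gamma<\sqrt{2/\mathrm e}$. For all sufficiently large $m$, the number $a=\gamma m/\sqrt{\log m}$ is safe for the unrestricted pattern.*

*Proof.* Put
$$\vartheta=\frac1{2\log m},\qquad p=\frac1{1-\vartheta},\qquad \sigma=\frac{2\sqrt{p-1}}p\sim\sqrt{\frac2{\log m}}.$$
All $o(1)$ terms below depend only on $m$ and $\gamma$. Suppose that $\varrho\ge1$, and take $\lambda,v,g$ from Lemma 3.4 with $\sum\mu_i|v_i|^p=1$. Let $y_i=\bar v_i|v_i|^{p-2}$, with $y_i=0$ if $v_i=0$. Define
$$E=y^THv,\qquad Z=y^TDg,\qquad s=\sum w_{ij}|v_i|^p,\qquad t=\sum w_{ij}|v_j|^p.$$
Since $Z-E=\lambda Z$, we have $|Z-E|\ge|Z|$. Therefore

$$2\operatorname{Re}E-|E|^2\le2|Z-1|\,|E|.\tag{7}$$

*Step 1: a sector containing $E$.* We have
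$$E=\sum x_ib_i|v_i|^p+\tfrac12\sum W_{ij}(v_i-v_j)(y_i-y_j).$$
Along the segment $\xi=v_j+\tau h$, where $h=v_i-v_j$ and $0\le\tau\le1$,
$$h\,\frac{d}{d\tau}\big(\bar\xi|\xi|^{p-2}\big)=|h|^2|\xi|^{p-2}\Big(\frac p2+\frac{p-2}2\,\omega(\tau)\Big),\qquad|\omega(\tau)|=1.$$
This is integrable in $\tau$ and lies in the convex cone $\{z:\operatorname{Re}z\ge\sigma|z|\}$. Hence $\operatorname{Re}E\ge\sigma|E|>0$.

*Step 2: a disc containing $E$.* Put $c=\sum H_{ii}|v_i|^p$, so that $c\le1-(m-2)t$. By Lemma 3.2(a) and Hölder's inequality,
$$\begin{aligned}c-|E-c|&>\sum_{i\ne j}W_{ij}\big(|v_i|^p-|v_i|^{p-1}|v_j|\big)\\&\ge\sum w_{ij}\big(|v_i|^{p-1}-|v_j|^{p-1}\big)\big(|v_i|-|v_j|\big)\\&\ge(s^\vartheta-t^\vartheta)(s^{1-\vartheta}-t^{1-\vartheta})=:\Gamma\ge0.\end{aligned}$$
This has two consequences. First, $|E|^2<2c\operatorname{Re}E$, so the left side of (7) exceeds $2(m-2)t\sigma|E|$. Second, $|1-E|<1-\Gamma$, so the left side of (7), which equals $1-|1-E|^2$, exceeds $\Gamma|E|$. Therefore

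$$|Z-1|>\max\{(m-2)\sigma t,\ \Gamma/2\}.\tag{8}$$

*Step 3: an upper bound.* Consider the seminorm $[g]=(\sum w_{ij}|g_j|^p)^{1/p}$. Lemma 3.2(a) and Jensen's inequality give
$$[\hat Rg]^p\le\frac1{m-1}\sum_i\mu_i|(\hat Rg)_i|^p\le\kappa^p[g]^p,\qquad\kappa=a(m-1)^{\vartheta-1}=o(1).$$
From $g=\Delta v-\hat Rg$ we get $[g]\le t^{1-\vartheta}/(1-\kappa)$. By (6) and Hölder's inequality,

$$|Z-1|\le a\Big(\frac{s^\vartheta t^{1-\vartheta}}{1-\kappa}+\frac t{m-1}\Big).\tag{9}$$

Note that $m^\vartheta=\sqrt{\mathrm e}$. If $s\le mt$, the right side of (9) is at most $(1+o(1))\sqrt{\mathrm e}\,at$. For large $m$ this is at most $(m-2)\sigma t$, because $\gamma\sqrt{\mathrm e}<\sqrt2$.

If $s>mt$, the right side of (9) is at most $(1+o(1))\sqrt{\mathrm e}\,as/m=o(1)s$, while $\Gamma\ge(1-\mathrm e^{-1/2})(1-\sqrt{\mathrm e}/m)s$. For large $m$, both cases contradict (8). ∎

The constant $\sqrt{2/\mathrm e}$ cannot be increased, even for $\tilde P$ with all parameters equal. The proof uses the standard fact that normalized traces of powers of banded Toeplitz matrices converge to the moments of the symbol; see [8].

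**Theorem 3.7.** *Let $\gamma>\sqrt{2/\mathrm e}$. For all sufficiently large $m$, there are a symmetric strong $\mathcal M$-tensor of order $m$ and a vector $b>0$ such that $\tilde P$, with all parameters equal to $\beta=\gamma m/\sqrt{\log m}$, gives $\varrho>1$.*

*Proof.* For $q>1$ put $\chi=(q+1)/(q-1)$. Since $\chi\log q\to2$ as $q\downarrow1$, we can fix $q$ such that
$$c:=\gamma/\sqrt{\chi\log q}>\mathrm e^{-1/2}.$$
The constants $C$ below depend only on $q$ and $\gamma$.

*Step 1: the system.* Let $L=\log m$, $\eta=1/L$, $k=\lfloor m/2\rfloor$ and $\ell=\lfloor\log_q(m/L^4)\rfloor$. Define $\omega$ by
$$(m-1+q^\ell)\,\omega+\eta\,\frac{m-1}{m-k}+\frac\eta q\,\frac{m-1}k=1-\frac1m,$$
so that $\omega\sim1/m$. For $n>2\ell$, put $\mu_j=q^j$ and prescribe the following nonzero weights $\nu$.

- For $\ell<j\le n$, each permutation of $(j-\ell,j,\dots,j)$ has weight $\omega q^j$.
- For $1\le j<n$, each tuple with $k$ indices equal to $j$ and $m-k$ indices equal to $j+1$ has weight $\eta q^j/\binom{m-2}{k-1}$.

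The $j$th row sum of $W$ is at most $(1-1/m)\mu_j$, with equality for $\ell<j\le n-\ell$. Set
$$x_j=\mu_j^{1/m},\qquad \mathcal B_{i_1\dots i_m}=\frac{\nu_{i_1\dots i_m}}{x_{i_1}\cdots x_{i_m}},\qquad b=\mathcal Ax^{m-1}.$$
Then $b>0$, and $\mathcal A$ is a symmetric strong $\mathcal M$-tensor by Lemma 1.3.

The matrix $K$ is nonzero only at the positions $(j-\ell,j)$. List the residue classes modulo $\ell$ one after another, each in decreasing order. In that numbering $K$ is subdiagonal, so $\tilde P=I+\beta K$ and $\Delta=I$. We compute the spectrum for this preconditioner in the original numbering.

*Step 2: the symbol.* Put $\varepsilon=\beta\omega$, so that $\ell\varepsilon^2\to\gamma^2/\log q$. Let
$$X_n=\frac q{(q-1)\eta}\,D(I-T)D^{-1}=\frac q{(q-1)\eta}\,(I+D\hat RD^{-1})HD^{-1}.$$
The matrix $D\hat RD^{-1}$ has the entry $\varepsilon$ at $(j,j+\ell)$. An interior row $j$ of $HD^{-1}$ has the entries $-\eta$, $-\eta/q$, $-\omega q^\ell$, $-\omega$ in columns $j-1$, $j+1$, $j-\ell$, $j+\ell$, and its sum is $1/m$.

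Thus, outside $O(\ell)$ rows, $X_n$ is a banded Toeplitz matrix with symbol
$$f(\phi)=(1+\varepsilon\mathrm e^{\mathrm i\ell\phi})h(\phi)+O(L^{-3}),\qquad h(\phi)=\chi(1-\cos\phi)+\mathrm i\sin\phi,$$
where the error is uniform in $\phi$. With $u=|1-\mathrm e^{\mathrm i\phi}|$, we have $\operatorname{Re}h=\chi u^2/2$ and $|h|\le\chi u$. Hence
$$\operatorname{Re}f\ge-\chi\varepsilon^2/2-O(L^{-3})\ge-C/\ell.$$

Suppose that, for infinitely many $m$, we have $\varrho\le1$ for all $n$. For such an $m$, the eigenvalues of $X_n$ have nonnegative real parts. So the functions $n^{-1}\operatorname{tr}(zI+X_n)^{-1}$ are holomorphic on $\operatorname{Re}z>0$, with positive real part and modulus at most $1/\operatorname{Re}z$.

For fixed $m$, the $X_n$ have bounded norms and bandwidths, and $n^{-1}\operatorname{tr}X_n^j\to\frac1{2\pi}\int_{-\pi}^{\pi} f^j\,d\phi$ for each $j$. By expansion at $z=\infty$ and Vitali's theorem, the above functions converge to a holomorphic function $g_m$ on $\operatorname{Re}z>0$. It satisfies $\operatorname{Re}g_m\ge0$ and

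$$g_m(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\phi}{z+f(\phi)}\qquad(\operatorname{Re}z>C/\ell).\tag{10}$$

*Step 3: a scaling limit.* Choose $\theta$ so that $\ell\theta$ is a point of $\pi/2+2\pi\mathbb Z$ nearest to $\sqrt{\ell/\chi}$. Then
$$\mathrm e^{\mathrm i\ell\theta}=\mathrm i,\qquad\ell\operatorname{Re}h(\theta)\to\tfrac12,\qquad\ell\varepsilon\theta\to c.$$
Put $z=\zeta/\ell-\mathrm i\sin\theta$ and $G_m(\zeta)=g_m(z)$. For large real $\zeta$, the substitution $\phi=\theta+s/\ell$ in (10) gives
$$G_m(\zeta)=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}\frac{ds}{U_m+V_m},\qquad U_m=\ell\big(z+h(\phi)\big),\quad V_m=\ell\big(f(\phi)-h(\phi)\big).$$
For fixed $s$ and $\zeta$, we have $U_m\to\zeta+\frac12+\mathrm is$ and $V_m\to-c\,\mathrm e^{\mathrm is}$.

To pass to the limit, note that $|h(\phi)-h(\theta)|\ge|\mathrm e^{\mathrm i\phi}-\mathrm e^{\mathrm i\theta}|\ge2|s|/(\pi\ell)$. For large $m$ and $\zeta\ge2$, it follows that
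$$|U_m|\ge\max\{\zeta,\ 2|s|/\pi-\zeta-1\}\ge(\zeta+|s|)/6.$$
Since $|s|\le\pi\ell$, we also have
$$|V_m|\le\chi\varepsilon(\ell\theta+|s|)+o(1)\le C(1+|s|)^{1/2}.$$
For $\zeta$ above a fixed constant, $|V_m|\le|U_m|/2$, and therefore
$$\big|(U_m+V_m)^{-1}-U_m^{-1}\big|\le C(1+|s|)^{-3/2}.$$
The subtracted term is an elementary integral:
$$\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}\frac{ds}{U_m}=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\phi}{z+h(\phi)}=(1+2\chi z+z^2)^{-1/2}\to1.$$
Dominated convergence, a geometric series and Laplace inversion now give, for all large real $\zeta$,

$$G_m(\zeta)\to1+\sum_{j\ge1}\frac{c^j}{2\pi}\int_{\mathbb R}\frac{\mathrm e^{\mathrm ijs}\,ds}{(\zeta+\frac12+\mathrm is)^{j+1}}=1+\sum_{j\ge1}\frac{j^j}{j!\,\mathrm e^j}\,\mathrm e^{-j(\zeta-\zeta_0)},\tag{11}$$

where $\zeta_0=\frac12+\log c>0$.

*Step 4: the contradiction.* The $G_m$ are holomorphic on $\operatorname{Re}\zeta>0$, have nonnegative real part, and are bounded at one point. By Montel's theorem, a subsequence converges to a holomorphic function on this half-plane. By the identity theorem, the limit equals the series in (11) on $\operatorname{Re}\zeta>\zeta_0$.

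However, $j^j/(j!\,\mathrm e^j)\sim(2\pi j)^{-1/2}$, so the series tends to $+\infty$ as $\zeta\downarrow\zeta_0$. This is impossible, because $\zeta_0$ is an interior point of the half-plane. ∎

**Corollary 3.8.** *We have $a_c(m)=m$ for every $m\ge3$, and the asymptotic relations in (3) hold. For every sufficiently large $m$, there are a symmetric system (1) and a common parameter value for which $P_{(c,1)}$ gives $\varrho<1$ and $\tilde P$ gives $\varrho>1$.*

*Proof.* Theorem 3.3 gives $a_c(m)\ge m$, and Example 4.1 below gives the reverse inequality. Theorems 3.6 and 3.7 give the asymptotics. For the last assertion, note that $\beta\le m$ in Theorem 3.7 when $m$ is large, and apply Theorem 3.3. ∎

## 4. Examples

The values in this section come from closed formulas.

**Example 4.1.** Let $n=2$, so that $\tilde P=P_{(c,1)}$ has a single parameter $\alpha$. Let $\mathcal B$ equal $c>0$ at the permutations of $(2,1,\dots,1)$ and vanish elsewhere. Then $r=\rho(\mathcal B)=(m-1)^{(m-1)/m}c$, and $c$ can be chosen to give any $r\in(0,1)$.

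For $\alpha=1$, the iteration tensor maps $x$ to $(m-1)c\,x_1^{m-2}x_2\,(1,c)^T$. It has the positive eigenvector $(1,c^{1/(m-1)})^T$, with eigenvalue $r^{m/(m-1)}$. So Theorem 3.1 is sharp.

Now take $b=(1-r)x^{[m-1]}$, where $x$ is a positive eigenvector of $\mathcal B$. Then $r\mu_1=(m-1)w_{21}$ and $r\mu_2=w_{21}$, and the eigenvalues of $T$ solve
$$(m-1)\lambda^2-\big((m-2)r+\alpha r^2\big)\lambda+(\alpha-1)r^2=0.$$
If $\alpha>m$ and $r$ is close to one, their product exceeds one. Hence $a_c(m)\le m$.

For the safe value $\alpha=m-\sqrt{1-r}$, the roots are nonreal and
$$\varrho=r\Big(1-\frac{\sqrt{1-r}}{m-1}\Big)^{1/2}.$$
The gain $\log\varrho/\log r$ is unbounded as $r\to1$. Table 1 illustrates the dependence on $\alpha$.

**Table 1.** Example 4.1: local factor for $m=3$ and $r=0.99$.

| $\alpha$ | 0 | 1 | 2 | 2.6 | 3 | 3.1 |
|---|---|---|---|---|---|---|
| $\varrho$ | 0.990 | 0.985 | 0.970 | 0.885 | 0.990 | 1.014 |

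**Example 4.2.** Let $\mathcal A=\begin{pmatrix}1&-s\\-s&1\end{pmatrix}\mathcal I_m$ with $0<s<1$. This is a symmetric matrix for $m=2$ and a nonsymmetric tensor for $m\ge3$. The eigenvalues of the Jacobian satisfy
$$\lambda^2=\frac{(1-\alpha)s^2}{1-\alpha s^2}.$$
For any $\alpha>1$, they are unbounded as $s^2\uparrow1/\alpha$. So both symmetry and $m\ge3$ are needed for a uniform range beyond $[0,1]$. The test tensors of [14] are not symmetric, and our theorems make no claim about them.

**Example 4.3.** Fix $m\ge3$ and $\alpha>1$. Let $\mathcal B$ equal $\varepsilon\in(0,1/m)$ at the permutations of $(i+1,i,\dots,i)$ for $1\le i<n$, and vanish elsewhere. Let $b_1=1$ and $b_i=\varepsilon^i$ for $i\ge2$. Apply (2) from the zero vector, using $\tilde P$ with all parameters equal to $\alpha$.

Write $x_i^{m-1}=\varepsilon^{i-1}y_i$. As $\varepsilon\to0$, the iteration map converges locally uniformly on $y\ge0$ to
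$$y\mapsto y+(I+\alpha S)(I-S)(\mathbf 1-y),$$
where $S$ is the lower shift. For $n=2k$, the $k$th iterate of this limit map consists of the coefficients of
$$Q_k(z)=\frac{1-\big((1-\alpha)z+\alpha z^2\big)^k}{1-z}.$$
Here $Q_k(1)=k(1+\alpha)$ and $|Q_k(-1)|=((2\alpha-1)^k-1)/2$. For large $k$, some coefficient is therefore negative. For small $\varepsilon$, the iteration (2) then leaves the nonnegative orthant within $k$ steps. Thus a safe parameter above one does not ensure that the iterates from the zero vector stay nonnegative. For odd $m$, they need not even be real.

## 5. Conclusion

For symmetric strong $\mathcal M$-tensors of order $m\ge3$, parameters in $[0,1]$ improve the rate given by the iteration tensor by at most the sharp factor $m/(m-1)$. Larger parameters can gain much more locally. For positive right-hand sides, local convergence is guaranteed up to exactly $m$ for the first-column preconditioner, and up to $(1+o(1))\,m\sqrt{2/(\mathrm e\log m)}$ for the preconditioner of [14]. The second threshold is sharp asymptotically. Its exact value for fixed $m$ remains open; for instance, our results give $3/2\le\tilde a(3)\le3$.
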